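# Efficiency of the NPMLE in Nonparametric Missing Data Models without Uniform Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random variable $X$ with distribution $F$ is coarsened at random. It is observed exactly with probability $\pi(X)>0$, and otherwise it is only known to lie in a region $Y$ with $F(Y)>0$. We study the NPMLE supported on the exact observations, leaving out the regions which contain none of them. Neither $\pi$ nor $F(Y)$ has to be bounded away from zero, and the regions may have any shape. We assume two tail bounds of order $1/t$. The first is for $1/(\pi(X)F(Y))$ on the incomplete observations, and the second is for a truncated conditional mean of this variable divided by $\pi(X)$. Under these bounds the NPMLE is efficient for every pathwise differentiable linear parameter. It also converges weakly to the optimal Gaussian process over every suitably measurable Donsker class of gradients with a square integrable envelope. The bounds allow an infinite first moment, as is needed for power-law singularities of the censoring. The order $1/t$ is best possible.

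## 1 Introduction.

Consider the estimation of the distribution $F$ of a random variable $X$, with values in a measurable space $\mathcal X$, from $n$ i.i.d. copies of a random set $Y$ which contains $X$. Let $G(\cdot\mid x)$ be the conditional law of $Y$ given $X=x$. We assume *coarsening at random* (CAR; Heitjan and Rubin [8], Gill, van der Laan and Robins [5]): for all $x,x'$,

$$G(dy\mid x)=G(dy\mid x')\quad\text{on }\{y: x\in y,\ x'\in y\}.\tag{1}$$

Put $\Delta=I(Y=\{X\})$ and $\pi(x)=P(\Delta=1\mid X=x)$. An observation is called *exact* if $\Delta=1$ and a *region* if $\Delta=0$. Throughout the paper we assume (1) and

$$\pi>0\ \ F\text{-a.e.},\qquad F(Y)>0\ \text{ a.s. on }\{\Delta=0\}.\tag{2}$$

Call an observed region *empty* if it contains no exact observation. The NPMLE $F_n$ of this paper maximizes

$$\sum_{i\text{ exact}}\log F\{X_i\}+\sum_{j\text{ nonempty region}}\log F(Y_j)\tag{3}$$

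over the distributions supported on the exact observations. When no region is empty, this is the sieved NPMLE of van der Laan and Gill [12]. Those authors add arbitrary support points to empty regions, whereas we omit such regions. The number of empty regions is $O_P(1)$ under our assumptions, and under theirs it is zero with probability tending to one.

The efficiency theorems in [12] assume that $\pi$ and $F(Y)$ are bounded away from zero. They also require a Glivenko–Cantelli class of regions, a Donsker condition involving the estimated influence functions, and a variation or continuity condition. Points at which uniform positivity fails are called singularities in [12], and they are removed there by a reduction of the data.

Our aim is a general theorem which allows singularities. Define $K=0$ on $\{\Delta=1\}$ and

$$K=\frac1{\pi(X)F(Y)}\ \text{ on }\{\Delta=0\},\qquad v_t(x)=\frac{E(K\wedge t\mid X=x)}{\pi(x)} .$$

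We replace all the conditions just listed by

$$P(K>t)=O(1/t),\qquad P(\Delta=1,\ v_t(X)>t)=O(1/t),\qquad t\to\infty.\tag{4}$$

Under (4), $\int h\,dF_n$ is efficient whenever the information bound for $\int h\,dF$ is finite. The function $h$ may be unbounded, and no inverse of the information operator is used. If $1/t$ in (4) is replaced by $\chi(t)/t$, for any $\chi\uparrow\infty$, then $F_n(E)$ can fail to be root-$n$ consistent for an interval $E$ whose probability has a bounded gradient.

It matters that (4) allows $EK=\infty$. Take independent right censoring at $C$, with $X$ and $C$ continuous. Then $\pi(x)=P(C>x)$ and

$$EK\ \ge\ \int_{\{c:\,F(c,\infty)>0\}}\frac{P(C\in dc)}{P(C>c)},$$

which is infinite as soon as $\pi$ is not bounded away from zero. So even in this model a finite first moment leaves no room for $\pi$ to vanish. Condition (4) holds when $P(C>x)\asymp P(X>x)^b$ with $0<b<1$, and also for singularities of this type in any dimension.

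Singularities have been handled before in particular models on the line. We mention Gill [4] and Ying [20] for the Kaplan–Meier estimator, and Gu and Zhang [7] for double censoring. These results use the order of the line, and we do not claim to contain them. Bickel and Ritov [1] and van der Vaart [17] treat a direct sample combined with an indirect one, so that the chance of an exact observation does not depend on $x$. For the role of small observation probabilities in weighting estimators see Khan and Tamer [9] and Dorn [3]. We know of no published efficiency theorem for the NPMLE with general regions which covers the singularities allowed by (4).

The idea of analysing estimating equations in the empirical $L^2$ norm, so that U-statistics take the place of entropy bounds, comes from Rigollet and Stromme [14] and González-Sanz and Hundrieser [6]. They study entropic optimal transport with a bounded cost, and rely on the resulting strong concavity and bounded potentials. We use instead an orthogonality relation between primal and dual vectors, of the kind familiar from interior point methods (Wright [19]).

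Section 2 derives a comparison inequality from the self-consistency equation. The theorems are stated in section 3, and the two efficiency theorems are proved in section 4. Section 5 contains examples. The optimality of the order $1/t$ is proved in Appendix A.

## 2 Estimating equations for the NPMLE.

Let $\mathcal Y$ be the measurable space of regions, and assume that $\{(x,y):x\in y\}$ is measurable. We represent an observation by a point $Z$ of the disjoint union $\mathcal Z=\mathcal X\sqcup\mathcal Y$, and regard $\Delta$ as the indicator of $\mathcal X$. The law of $Z$ is $P=P_1+P_0$, where $dP_1=\pi\,dF$ and $P_0$ is carried by $\mathcal Y$. Put $\nu(dy)=P_0(dy)/F(y)$. We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, and $\mathbb G_n=\sqrt n(P_n-P)$.

By (1), the measure $I(x'\in y)F(dx)F(dx')G(dy\mid x)$ is symmetric in $x,x'$. Equating its $(x,y)$ and $(x',y)$ marginals gives $F(y)F(dx)G(dy\mid x)=I(x\in y)F(dx)P_0(dy)$ on $\mathcal X\times\mathcal Y$. Thus on $\{\Delta=0\}$ the law of $(X,Y)$ has density

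$$k(x,y)=\frac{I(x\in y)}{\pi(x)F(y)}$$

with respect to $P_1\otimes P_0$. Extend $k$ to a symmetric function on $\mathcal Z^2$ which vanishes on $\mathcal X^2$ and $\mathcal Y^2$. After discarding null sets we have, for $f\ge0$,

$$\int k(x,y)P_1(dx)=1,\qquad \int k(x,y)P_0(dy)=\frac1{\pi(x)}-1,\qquad \iint kf(k)\,dP\,dP=2E(1-\Delta)f(K).\tag{5}$$

The function $v_t$ extends to $\mathcal Z$, for $0<t\le\infty$, by

$$v_t(z)=\int k(z,z')\,\{k(z,z')\wedge t\}\,P(dz').$$

Note that $v_t\le t$ on $\mathcal Y$.

Let $I_1$ and $I_0$ be the index sets of the exact observations and of the regions. We may assume $I_1\neq\emptyset$. The function (3) is strictly concave in the point masses and equals $-\infty$ on the boundary of the simplex, so it has a unique, interior maximizer. Let $N$ be the number of empty regions and put $\tilde F_n=(1-N/n)F_n$. The Lagrange conditions are the self-consistency equation of Turnbull [15]:

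$$n\tilde F_ng=\sum_{i\in I_1}g(X_i)+\sum_{j\in I_0\text{ nonempty}}\frac{\tilde F_n(gI_{Y_j})}{\tilde F_n(Y_j)}\qquad\text{for all }g.\tag{6}$$

Dividing mass equally among tied observations, write

$$\tilde F_n=\frac1n\sum_{i\in I_1}\frac{\alpha_i}{\pi(X_i)}\delta_{X_i},\qquad \alpha(y)=\frac{\tilde F_n(y)}{F(y)},\qquad \alpha_j=\alpha(Y_j)\quad(j\in I_0).$$

Put $k_{ij}=k(Z_i,Z_j)$. We call $a\in\mathbb R^n$ *primal*, and $b\in\mathbb R^n$ *dual*, if respectively

$$a_j=\frac1n\sum_{i\in I_1}k_{ij}a_i\quad(j\in I_0),\qquad\qquad b_i=\frac1{\pi(X_i)}-\frac1n\sum_{j\in I_0}k_{ij}b_j\quad(i\in I_1).\tag{7}$$

The vector $\alpha$ is primal. Let $\beta_j=0$ for empty regions and $\beta_i=1/\alpha_i$ for all other indices. Then $\beta$ is dual, by (6). We denote Euclidean norms by $|\cdot|$ and multiply vectors coordinatewise.

**Lemma 2.1** *If $a\ge0$ is primal, $b\ge0$ is dual and $|ab-1|\le R$, then $|\alpha b-1|\le4R(1+R)$.*

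**Proof.** For every primal $a$ and dual $b$, (7) gives $\sum_ia_ib_i=\sum_{I_1}a_i/\pi(X_i)$, which does not depend on $b$. Hence $\sum_i(\alpha_i-a_i)(\beta_i-b_i)=0$. Empty regions have $\alpha_j=a_j=0$ and do not contribute. Put $p=\alpha b$, $q=a\beta$ and $w=ab$. On the remaining indices $pq=w$, and the sum over these indices becomes

$$\sum(\sqrt{p_i}-\sqrt{q_i})^2=\sum(1-\sqrt{w_i})^2\le R^2 .$$

The number $w_i^{1/4}$ lies between $\sqrt{p_i}$ and $\sqrt{q_i}$, while $p_j=w_j=0$ for empty regions. So $|\sqrt p-w^{1/4}|\le R$. Also $|w^{1/4}-1|\le R$. Therefore $|\sqrt p-1|\le2R$ and $|p-1|\le2R(2+2R)$. $\square$

The constants in this lemma do not depend on the model. We also need a bound on the number of empty regions.

**Lemma 2.2** *If $P(K>t)=O(1/t)$, then $EN=O(1)$. If $P(K>t)=o(1/t)$, or if $P_0\{y:P_1(y)\le s\}=o(s)$ as $s\downarrow0$, then $EN\to0$.*

**Proof.** We have $E(1/K\mid Y=y)=P_1(y)$ for $y\in\mathcal Y$. Markov's inequality, applied given $Y$, yields $\Lambda(s):=P_0\{y:P_1(y)\le s\}\le2P(K\ge1/(2s))$. Moreover

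$$EN=n\int(1-P_1(y))^{n-1}P_0(dy)\le n\int_0^\infty e^{-s}\Lambda\big(s/(n-1)\big)\,ds .$$

The first claim follows at once, and the second by dominated convergence. $\square$

## 3 Theorems.

### 3.1 Gradients and efficient influence functions.

The score operator $Ag=E(g(X)\mid Z)$ and its adjoint $A^\top\varphi=E(\varphi(Z)\mid X)$ are given by

$$Ag(x)=g(x),\qquad Ag(y)=\int k(x,y)g(x)P_1(dx),\qquad A^\top\varphi(x)=\pi(x)\Big\{\varphi(x)+\int k(x,y)\varphi(y)P_0(dy)\Big\}.$$

Let $T$ be the closure in $L^2(P)$ of $\{Ag: g\text{ bounded}\}$, and let $\Pi$ be the orthogonal projection onto $T$. The kernel of $A^\top$ is $T^\perp$.

We use the usual submodels $(1+sg)\,dF$, with $g$ bounded and $Fg=0$. For $h\in L^2(F)$, the parameter $Fh$ is *pathwise differentiable* if and only if $h=A^\top\varphi$ $F$-a.e. for some $\varphi\in L^2(P)$. This is equivalent to finiteness of the information bound (van der Vaart [16]). We call such a $\varphi$ a *gradient*. The efficient influence function is $\tilde I(h)=\Pi\varphi-Fh$. If $\int h^2/\pi\,dF<\infty$, then $\Delta h/\pi$ is a gradient.

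As in [12], $F_nh$ is *efficient* if

$$\sqrt n(F_nh-Fh)=\mathbb G_n\tilde I(h)+o_P(1).\tag{8}$$

The estimator $F_n$ is *supremum norm efficient* over a class of functions $h$ if their efficient influence functions form a $P$-Donsker class and (8) holds uniformly over the class.

We call a class of functions on $\mathcal Z$ *admissible* if it is $P$-Donsker, has a square integrable envelope, and is pointwise measurable. The last property means that every member is a pointwise limit of a sequence from a fixed countable subclass.

Our assumptions are the following, with $t\to\infty$.

**Assumption 1:** $P(K>t)=O(1/t)$.

**Assumption 2:** $P(\Delta=1,\ v_t(X)>t)=O(1/t)$.

**Assumption 2\*:** $P(v_\infty(Z)>t)=O(1/t)$ and $\int dF/\pi<\infty$.

Assumption 2\* implies assumption 2.

### 3.2 Efficiency of the NPMLE of a distribution function.

**Theorem 3.1** *Let assumptions 1 and 2\* hold. Then $F_n$ is supremum norm efficient over every class of sets $\mathcal E$ for which $\{\Delta I_E/\pi:E\in\mathcal E\}$ is admissible. This includes every pointwise measurable Vapnik–Chervonenkis class, and in particular the orthants $(-\infty,x]$ of $\mathbb R^m$.*

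### 3.3 Efficiency of the NPMLE for general parameters.

Put $S_n(\varphi)=\sqrt n(F_n-F)A^\top\varphi$. The next theorem is the main result.

**Theorem 3.2** *Let assumptions 1 and 2 hold.*

1. *$F_nh$ is efficient for every $h\in L^2(F)$ such that $Fh$ is pathwise differentiable.*
2. *If $\Phi$ is admissible, then $S_n$ converges weakly in $\ell^\infty(\Phi)$ to a tight centred Gaussian process with covariance $\mathrm{Cov}_P(\Pi\varphi,\Pi\varphi')$.*
3. *Consider a countable class of pathwise differentiable linear parameters whose efficient influence functions have a square integrable envelope. Then $F_n$ is supremum norm efficient over this class if and only if these influence functions form a Donsker class.*

In part 3 the Donsker property is necessary by definition. The content is that nothing else is needed.

### 3.4 The order of the tails is optimal.

**Theorem 3.3** *Let $\chi$ be nondecreasing with $\chi(t)\to\infty$. There are a model on $\mathbb R$ satisfying (1) and (2), and an interval $E$, with the following properties.*

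1. *Every region has $F(y)\ge1/2$, and both probabilities in (4) are $O(\chi(t)/t)$.*
2. *$F(E)$ has a bounded gradient.*
3. *$\sqrt n(F_n(E)-F(E))$ is not bounded in probability. The same is true for the sieved NPMLE of [12].*

This theorem concerns the order in (4). It does not say that (4) is necessary in each individual model.

## 4 Proof of the efficiency theorems.

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Outline of the proof.

Let $W$ be the isonormal Gaussian process on $L^2(P)$, and put $\omega(\Psi)=E\sup_\Psi|W(\psi)|$. We use the following standard properties of an admissible class $\Psi$ (van der Vaart and Wellner [18], chapters 2.1, 2.3, 2.9 and 2.10).

- $\Psi$ is totally bounded in $L^2(P)$, and $\sup_\Psi|P_n\psi^2-P\psi^2|\to0$ in probability.
- For independent random signs $\xi_i$, $\ E\sup_\Psi|n^{-1/2}\sum_i\xi_i\psi(Z_i)|\to\omega(\Psi)<\infty$.
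- The class $\Psi_\delta=\{\psi-\psi':\psi,\psi'\in\Psi,\ \|\psi-\psi'\|<\delta\}$ is admissible, and $\omega(\Psi_\delta)\to0$ as $\delta\downarrow0$.

Note also that $\sup_\Psi\|\psi\|\le2\omega(\Psi)$.

Theorem 3.2 will follow from two statements. The *bounded score condition* (lemma 4.5) is

$$S_n(Ag)=\mathbb G_nAg+o_P(1)\qquad\text{for bounded }g.\tag{9}$$

The *continuity condition* (lemma 4.7) says that for each $\gamma>0$ there is an $R<\infty$ such that every admissible $\Psi$ satisfies

$$\limsup_nP\Big(\sup_\Psi|S_n(\psi)|>R\,\omega(\Psi)+\gamma\Big)\le\gamma.\tag{10}$$

To obtain part 1, note that $S_n(\varphi)=S_n(\Pi\varphi)$ a.s. Choose a bounded $g$ with $\|\Pi\varphi-Ag\|$ as small as desired. Then apply (9) to $g$, and (10) to the class whose only member is $\Pi\varphi-Ag$.

Next, (10) with $\Psi=\Phi_\delta$ shows that $S_n$ is asymptotically equicontinuous on $\Phi$. Together with part 1 this gives part 2. If $\Phi$ is an admissible class of efficient influence functions, then $S_n-\mathbb G_n$ is asymptotically equicontinuous and tends to zero at each point. So it tends to zero uniformly, which gives part 3.

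To prove (9) and (10) we solve a linearized form of the estimating equations, and apply lemma 2.1 to the solution. The main obstacle is that this lemma requires $b\ge0$. Under (4) there can be a bounded number of exact observations at which the linearized dual vector is negative. Subsection 4.4 corrects the vector at those observations.

### 4.2 Truncation.

Fix $0<\varepsilon<1/3$, and put $t=\varepsilon n$ and $\ell=\log(1/\varepsilon)$. We always take $n$ large. Constants $C$ do not depend on $n$ or $\varepsilon$. The symbols $O,o,O_P,o_P$ refer to $n\to\infty$ with $\varepsilon$ fixed. Put

$$v=v_t,\qquad\tilde k=kI(k\le t),\qquad\mathcal G=\{v\le t\},\qquad B=\{t<v\le n/\varepsilon\}.$$

Then $\mathcal Y\subset\mathcal G$ and $\int\tilde k(z,\cdot)^2dP\le v(z)$. The mass lost by truncation is

$$\tau(z)=\int k(z,\cdot)\,dP-\int_{\mathcal G}\tilde k(z,\cdot)\,dP\ \ge0 .$$

**Lemma 4.1** *We have $P(v>s)\le C/s$ for $s\ge t$, and*

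$$Pv\le C\log t,\qquad\int_{\mathcal G}v^2dP\le Ct,\qquad\int_Bv\,dP\le C\ell,$$

$$\iint\tilde k^4dP\,dP\le Ct^2,\qquad(P\otimes P)(k>t)\le C/t^2,\qquad\int_{\mathcal G}\tau^2dP\le C/t.$$

**Proof.** For $s\ge t$ we have $v\le v_s$, so the first claim is assumption 2. Integrating it gives the bound on $\int_Bv\,dP$, and also $\int_{\mathcal G^c}\sqrt v\,dP\le Ct^{-1/2}$. The bounds on $Pv$, $\iint\tilde k^4$ and $(P\otimes P)(k>t)$ follow from (5) and assumption 1.

For $s\le t$ we have $v(z)\le v_s(z)+\int\{k(k\wedge t)I(k>s)\}(z,\cdot)\,dP$. The last term has mean $2E(K\wedge t)I(K>s)\le C(1+\log(t/s))$. Hence $P(v>2s)\le C(1+\log(t/s))/s$, and integration gives $\int_{\mathcal G}v^2dP\le Ct$.

Finally $\tau(z)\le v(z)/t+\int_{\mathcal G^c}\tilde k(z,z')P(dz')$. By Minkowski's inequality, the second term has $L^2(P)$ norm at most $\int_{\mathcal G^c}\sqrt v\,dP$. $\square$

Define the index sets

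$$I=\{i:Z_i\in\mathcal G\},\qquad J=\{i:Z_i\in B\},\qquad D=\{i:k_{ij}>t\text{ for some }j\}.$$

We have $I_0\subset I$ and $J\subset I_1$. By lemma 4.1, $D$ and the complement of $I$ have $O_P(1)$ elements, and $I\cup J=\{1,\dots,n\}$ with probability at least $1-C\varepsilon$. We abbreviate $v(Z_i)$, $\tau(Z_i)$ and $\tilde k(Z_i,Z_j)$ to $v_i$, $\tau_i$ and $\tilde k_{ij}$.

### 4.3 The linearized equations.

Let $H$ be the subspace of $L^2(P)$ of functions vanishing off $\mathcal G$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P)$. For every $z\in\mathcal Z$ put $k_z=\tilde k(z,\cdot)I_{\mathcal G}\in H$. Let $Q$ be the orthogonal projection in $H$ onto

$$\{f\in H:\ f(y)=\langle k_y,f\rangle\text{ for a.e. }y\in\mathcal Y\}.$$

This space is the graph of a bounded operator. Its orthogonal complement in $H$ therefore consists of the $f$ with $f(x)=-\langle k_x,f\rangle$ for a.e. $x\in\mathcal X\cap\mathcal G$. Let $\sigma=1$ on $\mathcal Y$ and $\sigma=-1$ on $\mathcal X$, and define

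$$\rho_y=Qk_y,\qquad\rho_x=k_x-Qk_x,\qquad M(z,z')=\tilde k(z,z')+\sigma(z)\langle k_z,\rho_{z'}\rangle .$$

Since $\langle k_x,k_y\rangle=0$, we have

$$M(y,y')=\langle\rho_y,\rho_{y'}\rangle,\qquad M(x,x')=-\langle\rho_x,\rho_{x'}\rangle,\qquad M(x,y)=M(y,x)=\tilde k(x,y)-\langle k_x,Qk_y\rangle .$$

Thus $M$ is symmetric, and

$$\|\rho_z\|^2\le v(z),\qquad|M(z,z')|\le\tilde k(z,z')+\sqrt{v(z)v(z')}.\tag{11}$$

The descriptions of the graph and its complement give two further facts. First, $M(\cdot,z')=\rho_{z'}$ a.e. on $\mathcal G$, for every $z'$. Second, for $f\in H$,

$$\langle\rho_z,f\rangle=(Qf-\Delta f)(z)\quad\text{for a.e. }z\in\mathcal G.\tag{12}$$

The operator in (12) is a difference of two orthogonal projections, so its norm is at most one.

Centre $M$ in its second argument, by setting $\bar M(z,z')=M(z,z')I_{\mathcal G}(z')-\langle\rho_z,1\rangle$. Then $\int\bar M(z,\cdot)^2dP\le v(z)$, and the definition of $M$ gives

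$$\bar M(z,z')=k_z(z')-\langle k_z,1\rangle+\sigma(z)g_z(z'),\qquad g_z(z'):=\langle k_z,\bar M(\cdot,z')\rangle.\tag{13}$$

Write $k_i,\rho_i,g_i,\sigma_i$ for these objects at $z=Z_i$. Our approximations to $\alpha_i-1$ and $\alpha(\cdot)-1$ are

$$u_i=\frac1n\sum_{l\ne i}\bar M(Z_i,Z_l),\qquad u(z)=\frac1n\sum_l\bar M(z,Z_l).$$

Define residuals $e_i$ and $e(z)$ by

$$\begin{aligned}\frac1n\sum_jk_i(Z_j)(1+\sigma_iu_j)&=\langle k_i,1\rangle+u_i+e_i,\\ \frac1n\sum_jk_z(Z_j)(1+\sigma(z)u_j)&=\langle k_z,1\rangle+u(z)+e(z).\end{aligned}\tag{14}$$

Finally put $c_i=n^{-2}\sum_l\tilde k_{il}^2$ and $\Xi=\sum_{i\in I}(c_i^2+v_i^2/n^2)$.

**Lemma 4.2** *Each of $\Xi$, $\sum_{i\in I}u_i^4$, $\sum_{i=1}^ne_i^2$ and $nPe^2$ has expectation at most $C\varepsilon+o(1)$. Moreover $E\sum_{i=1}^n(u_i^2+c_i)=O(\log n)$.*

**Proof.** The last expectation is at most $2Pv$. The bound for $\Xi$ follows from $E(c_i^2\mid Z_i)\le v_i^2/n^2+n^{-3}\int\tilde k(Z_i,\cdot)^4dP$ and lemma 4.1.

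A sum $V$ of independent variables $V_l$ satisfies

$$E(V-EV)^4\le3(\operatorname{Var}V)^2+16\sum_lEV_l^4.\tag{15}$$

Apply this to $u_i$, given $Z_i$. By (11) and lemma 4.1, $\iint_{\mathcal G^2}M^4dP\,dP\le Ct^2$. So $E\sum_Iu_i^4\le Ct/n+Ct^2/n^2\le C\varepsilon$.

For the residuals, (13) and $k_i(Z_i)=0$ give

$$\begin{aligned}\sigma_ie_i={}&\frac1{n^2}\sum_{j\ne l;\ j,l\ne i}\{k_i(Z_j)\bar M(Z_j,Z_l)-g_i(Z_l)\}-\frac2{n^2}\sum_{l\ne i}g_i(Z_l)\\&-\frac{\sigma_i}n\langle k_i,1\rangle+\frac1{n^2}\sum_{j\ne i}k_i(Z_j)\bar M(Z_j,Z_i).\end{aligned}$$

Given $Z_i$, the summands of the first sum are centred in each of $Z_j$ and $Z_l$, and those of the second sum are centred. Both terms therefore have conditional second moment at most $Cn^{-2}P(k_i^2v)$. Their contribution to $E\sum e_i^2$ is at most $Cn^{-1}\int_{\mathcal G}v^2dP\le C\varepsilon$. The third term contributes at most $CPv/n=o(1)$.

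Consider the fourth term. By (12), $\|I_{\mathcal G}\bar M(\cdot,z')\|\le\sqrt{v(z')}I_{\mathcal G}(z')+1$. Its conditional mean is thus at most $n^{-1}(v_iI_{\mathcal G}(Z_i)+\sqrt{v_i})$ in absolute value, which contributes $C\varepsilon+o(1)$. Its conditional variance is at most $n^{-3}P\{k_i^2\bar M(\cdot,Z_i)^2\}$. For $z\in\mathcal G$, (11) gives

$$\bar M(z,z')^2\le3\tilde k(z,z')^2+3t\{v(z')I_{\mathcal G}(z')+1\}.$$

So the variances contribute at most $Cn^{-2}\big(\iint\tilde k^4+t\int_{\mathcal G}v^2+tPv\big)\le C\varepsilon^2$.

The expansion of $\sigma(z)e(z)$ has only the first two terms, with no index excluded and with $1$ in place of the factor $2$. The same calculation bounds $nE\,Pe^2$. $\square$

### 4.4 Making the dual vector positive.

The vector $1-u$ is approximately dual, but $u_l$ need not be small for $l\in J$. We correct it by a ridge regression. Put $\eta=\varepsilon^{1/8}$ and $u_J=(u_l)_{l\in J}$, and define

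$$\Gamma=\big(\langle\rho_l,\rho_{l'}\rangle/n\big)_{l,l'\in J},\qquad\lambda=-(\Gamma+\eta)^{-1}u_J,$$

$$\zeta_i=\big(M(Z_i,Z_l)/n\big)_{l\in J},\qquad w_i=\lambda^\top\zeta_i\quad(1\le i\le n).$$

If $J$ is empty, then $w=0$. We have $w_J=-\Gamma\lambda$, so

$$u_J-w_J=Vu_J,\qquad\text{where }V=\eta(\Gamma+\eta)^{-1}\text{ has norm at most }1.\tag{16}$$

For $i\in I_1$ put $e_i'=w_i+n^{-1}\sum_{j\in I_0}\tilde k_{ij}w_j$. Let $\Omega=\Omega_{n,\varepsilon}$ be the event that $I\cup J=\{1,\dots,n\}$ and that each of

$$\max_I|u_i|,\qquad\max_I|w_i|,\qquad\max_J|u_l-w_l|,\qquad\max_i|e_i|,\qquad|e'|$$

is at most $1/8$.

**Lemma 4.3** *We have $\lim_{\varepsilon\downarrow0}\liminf_nP(\Omega_{n,\varepsilon})=1$. For fixed $\varepsilon$, $\sum_Iw_i^2=O_P(1)$.*

**Proof.** For a nonnegative variable $U=U_{n,\varepsilon}$, write $U\preceq f(\varepsilon)$ if

$$\lim_{R\to\infty}\sup_\varepsilon\limsup_nP(U>Rf(\varepsilon))=0.$$

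Such bounds may be added and multiplied. A bound on an expectation or a conditional expectation of $U$ implies the same bound on $U$.

Put $L=\sum_Jv_l/n$, so that $\operatorname{tr}\Gamma\le L$. Each of $L$, $|u_J|^2$ and $\sum_I|\zeta_i|^2$ has expectation at most $\int_Bv\,dP\le C\ell$. Hence $|\lambda|^2\preceq\ell/\eta^2$, and $\sum_Iw_i^2=O_P(1)$.

*The correction on $I$.* By (11), $|\zeta_i|^2\le2c_i+2Lv_i/n$. Thus

$$\sum_I|\zeta_i|^4\le8(1+L^2)\,\Xi.\tag{17}$$

It follows that $\sum_Iw_i^4\preceq\ell^4\varepsilon/\eta^4=\ell^4\varepsilon^{1/2}$.

*The new residual.* We have $e'_i=n^{-1}\sum_{l\in J}\lambda_lE_{il}$, where

$$E_{il}=\frac1n\sum_j\tilde k_{ij}M(Z_j,Z_l)-\langle k_i,\rho_l\rangle,\qquad i\in I_1,\ l\in J.$$

The terms with $j\in\{i,l\}$ vanish. Given $Z_i$ and $Z_l$, the others are i.i.d. with mean $\langle k_i,\rho_l\rangle$. So the conditional second moment of $E_{il}$ is at most $5n^{-1}P_0(k_i^2\rho_l^2)$. For $i\ne l$, the integral of this over $Z_i$ is at most $5tv_l/n$. For $i=l$ it is itself at most $5t^2v_l/n$. Therefore $n^{-2}\sum_{i,l}E_{il}^2$ has expectation at most $C\varepsilon\ell$. By the Cauchy–Schwarz inequality, $|e'|^2\preceq\ell^2\varepsilon^{3/4}$.

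*The corrected values on $J$.* Let $\mathcal B$ be the $\sigma$-field generated by $I$ and the observations outside $\mathcal G$. Then $\Gamma$, $V$ and $L$ are $\mathcal B$-measurable. Given $\mathcal B$, the $Z_i$ with $i\in I$ are i.i.d. with law $P(\cdot\mid\mathcal G)$. We have

$$u_J=\sum_{i\in I}\zeta_i-\frac{n-1}n\big(\langle\rho_l,1\rangle\big)_{l\in J}.$$

Since $\#I=n-O_P(1)$ and $P(\mathcal G)=1-O(1/n)$, the conditional mean of $u_J$ has norm $O_P(n^{-1}\sqrt{nL})=o_P(1)$. Its conditional covariance matrix is at most $\Gamma/P(\mathcal G)\le2\Gamma$.

Let $r=V\{u_J-E(u_J\mid\mathcal B)\}$. The matrix $V\Gamma V$ has norm at most $\eta/4$ and trace at most $L$. So the conditional variances of the coordinates of $r$ are at most $\eta/2$ and have sum at most $2L$. Apply (15) to each coordinate, and use $\sum_l(V\zeta_i)_l^4\le|\zeta_i|^4$ and (17). This gives

$$E\Big(\sum_Jr_l^4\,\Big|\,\mathcal B\Big)\le3\eta L+128(1+L^2)E(\Xi\mid\mathcal B).$$

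By (16), $\sum_J(u_l-w_l)^4\preceq\ell\varepsilon^{1/8}+\ell^2\varepsilon$.

The three bounds just obtained tend to zero with $\varepsilon$, as do the bounds for $\sum_Iu_i^4$ and $\sum e_i^2$ in lemma 4.2. $\square$

### 4.5 Approximation of the NPMLE.

In this subsection and the next two, bounds in probability are understood to hold on $\Omega$.

A primal vector is determined by its coordinates in $I_1$, and a dual vector by its coordinates in $I_0$. Choose

$$a_i=(1+u_i)I(i\in I\setminus D)\quad(i\in I_1),\qquad b_j=(1-u_j+w_j)I(j\notin D)\quad(j\in I_0).$$

These coordinates vanish on $D$, so we may replace $k$ by $\tilde k$ in (7). From (5) and (14), the remaining coordinates are

$$a_j=1-\tau_j+u_j+e_j-\delta_j\quad(j\in I_0),\qquad b_i=1+\tau_i-u_i+w_i-e_i-e_i'+\delta_i\quad(i\in I_1).$$

Here $\delta$ collects the omitted terms:

$$\delta_j=\frac1n\sum_{i\in I\cap D}\tilde k_{ij}(1+u_i),\qquad\delta_i=\frac1n\sum_{j\in I_0\cap D}\tilde k_{ij}(1-u_j+w_j).$$

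On $\Omega$ we have $\delta\ge0$ and $|\delta|\le2\sum_{i\in I\cap D}\sqrt{c_i}=O_P(1)$. By (7), $a\ge0$. Since $\tau\ge0$, we also have $b_i\ge1/2$ for every index outside $I_0\cap D$, and $b=0$ on $I_0\cap D$.

Lemma 4.1 gives $\sum_I\tau_i^2=O_P(1)$. Together with lemmas 4.2 and 4.3 this shows that

$$\sum_I(a_i-1-u_i)^2+\sum_I(b_i-1+u_i)^2=O_P(1).$$

As $\sum_Iu_i^4$ and $\#J$ are $O_P(1)$, and $a=0$ on $J$, it follows that $|ab-1|=O_P(1)$. Lemma 2.1 now gives $|\alpha b-1|=O_P(1)$.

Wherever $b_i\ge1/2$ we have $|\alpha_i-1/b_i|\le2|\alpha_ib_i-1|$. If also $i\in I$, then $|1/b_i-1-u_i|\le2u_i^2+3|b_i-1+u_i|$. Put $d_i=\alpha_i-(1+u_i)I(i\in I)$ for $i\in I_1$. We conclude that

$$\sum_{I_1}d_i^2+\sum_{I_0\setminus D}(\alpha_j-1-u_j)^2=O_P(1),\qquad\max_{I_1}\alpha_i=O_P(1).\tag{18}$$

We also need an approximation at regions which were not observed. Put $\tilde\alpha(y)=n^{-1}\sum_{I_1}\alpha_i\tilde k(Z_i,y)$. By (14),

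$$\tilde\alpha=1-\tau+u+e+f\ \text{ on }\mathcal Y,\qquad f(y)=\frac1n\sum_{I_1}d_i\tilde k(Z_i,y).$$

For $j\in I_0\setminus D$ we have $f(Z_j)=\alpha_j-(1-\tau_j+u_j+e_j)$. For $j\in I_0\cap D$ we have $f(Z_j)^2\le c_j|d|^2$. Hence $\sum_{I_0}f(Z_j)^2=O_P(1)$.

Now $\sum_{I_0}f(Z_j)^2=d^\top\hat\Sigma d$ and $nP_0f^2=d^\top\Sigma d$, where for $i,i'\in I_1$

$$\hat\Sigma_{ii'}=n^{-2}\sum_j\tilde k_{ij}\tilde k_{i'j},\qquad\Sigma_{ii'}=n^{-1}P_0(k_ik_{i'}).$$

Given $Z_i$ and $Z_{i'}$, the second moment of $\hat\Sigma_{ii'}-\Sigma_{ii'}$ is at most $5n^{-3}P_0(k_i^2k_{i'}^2)$. So the expected squared Hilbert–Schmidt norm of $\hat\Sigma-\Sigma$ is at most

$$5n^{-1}P_0v^2+5n^{-2}\iint\tilde k^4dP\,dP\le C .$$

Thus $nP_0f^2=O_P(1)$. We have proved the following lemma.

**Lemma 4.4** *On $\Omega$ the bounds (18) hold, and $nP_0(\tilde\alpha-1-u)^2=O_P(1)$.*

It remains to bound the difference between $\alpha$ and $\tilde\alpha$. Put $\theta(y)=\int\{kI(k>t)\}(x,y)P_1(dx)$. Then $\theta\le v/t$ and $P_0\theta=P(K>t)$. Hence $\sqrt n\,\theta$ is bounded in $L^2(P_0)$ and tends to zero in $L^1(P_0)$, so it tends weakly to zero in $L^2(P_0)$. The difference $\alpha-\tilde\alpha$ is nonnegative, and is at most $\max_{I_1}\alpha_i$ times a nonnegative random function with mean $\theta$. By Markov's inequality,

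$$\sqrt n\,P_0\{|\psi|(\alpha-\tilde\alpha)\}=o_P(1)\qquad\text{for each fixed }\psi\in L^2(P).\tag{19}$$

Furthermore $\tilde F_nA^\top|\psi|=O_P(1)$, by (18) and the law of large numbers, and $N=O_P(1)$ by lemma 2.2. So replacing $F_n$ by $\tilde F_n$ changes $S_n$ by $o_P(1)$, uniformly over any class with a square integrable envelope. We make this replacement below.

### 4.6 The bounded score condition.

We use a form of the identity for convex linear models of van der Laan [11], in which the score is held fixed. Let $|g|\le1$, $\varphi=Ag$ and $h=A^\top\varphi$. Put

$$m(y)=\frac1n\sum_{I_1}\alpha_ik(Z_i,y)\{g(Z_i)-\varphi(y)\}.$$

By (5), $g(x)-h(x)=\pi(x)\int k(x,y)\{g(x)-\varphi(y)\}P_0(dy)$. Thus $\tilde F_ng-\tilde F_nh=P_0m$. The $j$th ratio in (6) equals $\varphi(Z_j)+m(Z_j)/\alpha_j$. Therefore

$$\tilde F_nh-P_n\varphi=\frac1n\sum_{j\text{ nonempty}}\frac{m(Z_j)}{\alpha_j}-P_0m+O_P(1/n).\tag{20}$$

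Let $q(x,y)=\tilde k(x,y)\{g(x)-\varphi(y)\}$ on $\mathcal X\times\mathcal Y$, with $q=0$ elsewhere on $\mathcal Z^2$. Put $\tilde m=n^{-1}\sum_{I_1}\alpha_iq(Z_i,\cdot)$ and $\bar q=\int q(x,\cdot)P_1(dx)$. Because $\varphi=Ag$, we have $|\bar q|\le2\theta$, and so $P\bar q^2=O(1/n)$. By (19), $P_0|m-\tilde m|=o_P(n^{-1/2})$.

By (18) and lemma 4.2, the sum of $(\alpha_i-1)^2$ over $I_1\cup(I_0\setminus D)$ is $O_P(\log n)$. A conditional mean and variance calculation gives

$$E\sum_j\Big\{\frac1n\sum_iq(Z_i,Z_j)\Big\}^2\le nP\bar q^2+4Pv=O(\log n).$$

The Cauchy–Schwarz inequality gives

$$\sum_j\Big\{\frac1n\sum_{I_1}(\alpha_i-1)q(Z_i,Z_j)\Big\}^2\le4\sum_jc_j\sum_{I_1}(\alpha_i-1)^2 .$$

Hence $\sum_{I_0}\tilde m(Z_j)^2=O_P(\log^2n)$.

For a nonempty region we have $|m/\alpha|\le2$, and hence $|m/\alpha-m|\le|1-\alpha||m|+2(1-\alpha)^2$. For an empty region $m=\tilde m=0$, and for $j\notin D$ we have $m(Z_j)=\tilde m(Z_j)$. The $O_P(1)$ indices in $D$ each contribute at most $2+|\tilde m(Z_j)|$ to the difference between the sum in (20) and $\sum_{I_0}\tilde m(Z_j)$. This difference is therefore $O_P(\log^2n)$. So the right side of (20) equals $(P_n-P)\tilde m+o_P(n^{-1/2})$.

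Put $f_i=(P_n-P)q(Z_i,\cdot)$, so that $E\sum_if_i^2\le CPv$. Then

$$(P_n-P)\tilde m=\frac1n\sum_{I_1}(\alpha_i-1)f_i+\{(P_n-P)\otimes(P_n-P)\}q+(P_n-P)\bar q.$$

The first term is $O_P(\log n/n)$. Since $q$ vanishes on the diagonal, the second term has second moment at most $Cn^{-2}\iint q^2dP\,dP=O(n^{-2}\log n)$. The third term has variance $O(n^{-2})$.

Thus $\sqrt n(\tilde F_nh-P_n\varphi)=o_P(1)$ on $\Omega$, and $Fh=P\varphi$. Letting $\varepsilon\downarrow0$ and using lemma 4.3, we obtain:

**Lemma 4.5** *Condition (9) holds.*

### 4.7 The continuity condition.

We use three standard inequalities. The first two can be found in Ledoux and Talagrand [13].

- The contraction principle says that multiplying the terms of a Rademacher or Gaussian sum by fixed numbers in $[-1,1]$ does not increase its expected norm.
- The Sudakov–Fernique inequality says that, of two centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
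- The decoupling inequality of de la Peña [2] says that $E\|\sum_{i\ne l}f(Z_i,Z_l)\|\le8E\|\sum_{i\ne l}f(Z_i,Z_l')\|$, for an integrable Banach space valued $f$ and an independent copy $(Z'_l)$ of the sample.

They apply to our suprema by passage to the limit from finite subclasses.

**Lemma 4.6** *Let $z\mapsto\kappa_z\in L^2(P)$ be measurable with separable range. Assume that $\int\langle\kappa_z,f\rangle^2P(dz)\le\|f\|^2$ for all $f$, and that $\int\|\kappa_z\|^4P(dz)\le cn$. Then for admissible $\Psi$,*

$$E\sup_\Psi|\mathbb G_n\langle\kappa_\cdot,\psi\rangle|\le3(1+\sqrt c)^{1/2}\omega(\Psi).$$

**Proof.** By symmetrization with standard normal multipliers $\gamma_i$, the left side is at most $3E\sup_\Psi|n^{-1/2}\sum_i\gamma_i\langle\kappa_{Z_i},\psi\rangle|$. Given the sample, this process has covariance operator $\hat C=P_n(\kappa\otimes\kappa)$. The Sudakov–Fernique inequality, applied on $\Psi\cup-\Psi$, bounds its conditional expected supremum by $\|\hat C\|^{1/2}\omega(\Psi)$. Finally $\|E\hat C\|\le1$, and $\hat C-E\hat C$ has expected squared Hilbert–Schmidt norm at most $c$. $\square$

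**Lemma 4.7** *Condition (10) holds.*

**Proof.** Choose $\varepsilon$ with $\limsup_nP(\Omega^c)<\gamma/2$. Let $\Psi$ be admissible with envelope $\bar\Psi$, and write $\psi^\circ=\Delta I_{\mathcal G}\psi$. We have $\tilde F_nA^\top\psi=n^{-1}\sum_{I_1}\alpha_i\psi(Z_i)+P_0(\alpha\psi)$ and $FA^\top\psi=P\psi$. Hence, on $\Omega$,

$$\begin{aligned}S_n(\psi)={}&\mathbb G_n(\Delta\psi)+\sqrt n\,P(I_{\mathcal G}\psi u)+n^{-1/2}\sum_{I_1}\{d_i-I(i\in J)\}\psi(Z_i)\\&+\sqrt n\,P_0\{\psi(\tilde\alpha-1-u)\}+\sqrt n\,P_0\{\psi(\alpha-\tilde\alpha)\}+U_n(\psi),\end{aligned}$$

where $U_n(\psi)=n^{-1/2}\sum_i\psi^\circ(Z_i)u_i-\sqrt n\,P(\psi^\circ u)$. We bound the suprema over $\Psi$ of these six terms.

By symmetrization and contraction, the first has expectation at most $2\omega(\Psi)+o(1)$. The second term equals $\mathbb G_n\langle\kappa_\cdot,\psi\rangle$ with $\kappa_z=I_{\mathcal G}(z)\rho_z$. By (11), (12) and lemmas 4.1 and 4.6, its supremum has expectation at most $C\omega(\Psi)$.

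By the Cauchy–Schwarz inequality and lemma 4.4, the third and fourth are at most $O_P(1)\,\omega(\Psi)+o_P(1)$, where the $O_P(1)$ factor does not depend on $\Psi$. The fifth is $o_P(1)$, by (19) applied to $\bar\Psi$.

It remains to show that $\sup_\Psi|U_n|=o_P(1)$. We have

$$U_n(\psi)=n^{-3/2}\sum_{i\ne l}\big[\psi^\circ(Z_i)\bar M(Z_i,Z_l)-P\{\psi^\circ\bar M(\cdot,Z_l)\}\big]-n^{-1/2}P(\psi^\circ u).$$

The last term is uniformly $o_P(1)$, because $E\|u\|^2\le Pv/n$. Decouple the double sum, and then symmetrize in $i$ given the second sample. Its expected supremum is at most

$$C\,E\sup_\Psi\Big|n^{-1/2}\sum_i\xi_i\psi^\circ(Z_i)u_i'\Big|,\qquad u_i'=\frac1n\sum_{l\ne i}\bar M(Z_i,Z_l').$$

Fix $s>0$. By contraction, the terms with $|u'_i|\le s$ contribute at most $Cs\{\omega(\Psi)+o(1)\}$. The other terms contribute at most $CE\{\bar\Psi(Z_1)V_n\}$, where

$$V_n=\sqrt n\,|u_1'|\,I(|u_1'|>s,\ Z_1\in\mathcal G).$$

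The pair $(Z_1,u_1')$ has the same law as $(Z_1,u_1)$. So lemma 4.2 gives $EV_n^2\le C/s^2$ and $P(V_n\ne0)\le C/(ns^4)$. As $\bar\Psi$ is square integrable, the Cauchy–Schwarz inequality gives $E\{\bar\Psi(Z_1)V_n\}\to0$. Now let $s\downarrow0$. $\square$

This completes the proof of theorem 3.2.

### 4.8 The Donsker property in theorem 3.1.

Let $\Phi=\{\Delta I_E/\pi:E\in\mathcal E\}$. Its envelope $\Delta/\pi$ is square integrable, because $\int dF/\pi<\infty$. For a pointwise measurable Vapnik–Chervonenkis class $\mathcal E$, the class $\Phi$ is admissible by the uniform entropy theorem ([18], chapters 2.5 and 2.6).

In view of theorem 3.2, it suffices to show that $\varphi\mapsto\mathbb G_n\Pi\varphi$ is asymptotically equicontinuous on $\Phi$.

By assumption 2\*, $k(z,\cdot)\in L^2(P)$ for almost every $z$. So each $f\in T$ satisfies $f(y)=\langle k(y,\cdot),f\rangle$ a.e., by approximation. Each $f\in T^\perp$ satisfies $f(x)=-\langle k(x,\cdot),f\rangle$ a.e., because $A^\top f=0$. Put $\kappa_y=\Pi k(y,\cdot)$ and $\kappa_x=k(x,\cdot)-\Pi k(x,\cdot)$. Then we may take

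$$\Pi\varphi(z)=\Delta\varphi(z)+\langle\kappa_z,\varphi\rangle,\qquad\|\kappa_z\|^2\le v_\infty(z).\tag{21}$$

The operator $\Pi-\Delta$ has norm at most one. On $\Phi$ we have $\Delta\varphi=\varphi$, so only the second term in (21) needs attention.

Fix $R\ge1$. With probability at least $1-C/R$, all observations satisfy $v_\infty\le Rn$. Assumption 2\* also gives

$$\int_{\{v_\infty\le Rn\}}v_\infty^2\,dP\le CRn,\qquad\sqrt n\int_{\{v_\infty>Rn\}}\sqrt{v_\infty}\,dP\le C .$$

On that event, replacing $\kappa_z$ by $\kappa_zI(v_\infty(z)\le Rn)$ therefore changes $\mathbb G_n\langle\kappa_\cdot,\psi\rangle$ by at most $C\|\psi\|$. Apply lemma 4.6 to the truncated kernel, with $\Psi=\Phi_\delta$. Letting $\delta\downarrow0$ and then $R\to\infty$ proves the equicontinuity, and with it theorem 3.1.

## 5 Examples.

### 5.1 Verification of the assumptions.

**Lemma 5.1**

1. *If $EK<\infty$, then assumptions 1 and 2\* hold, and $EN\to0$.*
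2. *If $\pi\ge\delta>0$ and $P(\Delta=0,\,F(Y)\le s)=O(s)$, then assumptions 1 and 2 hold.*
3. *If $\int\nu(dy)/F(y)<\infty$ and $F(\pi\le s)=O(s)$, then assumptions 1 and 2 hold, and $EN\to0$. The integral is finite when the regions have probability bounded away from zero.*
4. *Suppose there are a measurable $d:\mathcal X\to[0,1]$ and constants $0<b<1$ and $C$ such that, for all $s>0$,*
$$F(d\le s)\le Cs,\qquad\pi\ge d^b/C,\qquad\nu\{y:F(y)\le s\}\le Cs^b,\qquad d(x)\le CF(y)\ \text{ for }x\in y.$$
*Then assumptions 1 and 2\* hold.*

In part 4 one should think of $d$ as a distance to the singular set. Both $\pi$ and $F(Y)$ may vanish there.

**Proof.** 1. We have $Pv_\infty=2EK$ and $\int(1/\pi-1)\,dF=E\{(1-\Delta)/\pi(X)\}\le EK$. Also $P(K>t)=o(1/t)$, so lemma 2.2 applies.

2. Assumption 1 follows from $K\le1/(\delta F(Y))$ on $\{\Delta=0\}$. By the inequalities of Chebyshev and Jensen, $P_1(v_t>t)\le E(K\wedge t)^2/(\delta t)^2=O(1/t)$.

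3. Let $c=\int\nu(dy)/F(y)$. Then

$$P(K>t)\le\int F\{\pi<1/(tF(y))\}\,\nu(dy)\le Cc/t.$$

Assumption 2 follows from $v_t(x)\le c/\pi(x)^2$ and $P_1(\pi\le s)\le Cs^2$. Next, $P_1(y)\ge s\{F(y)-Cs\}$ for every $s>0$, so $P_1(y)\ge F(y)^2/(4C)$. Since $c<\infty$, we have $P_0\{F(y)^2\le s\}=o(s)$. So lemma 2.2 applies.

4. Put $s_0=t^{-1/(1+b)}$. Group the regions according to the dyadic size $s$ of $F(y)$. This gives

$$P(K>t)\le C\sum_{s=1,\frac12,\frac14,\dots}s^b\min\{s,(ts)^{-1/b}\}\le Cs_0^{1+b}=C/t,$$

because the terms decrease geometrically on both sides of $s_0$.

For $0<p<1$ we have $\int_{\{d\le s\}}d^{-p}dF\le C_ps^{1-p}$. Hence $\int dF/\pi<\infty$, and $v_\infty(y)=F(y)^{-2}\int_ydF/\pi\le CF(y)^{-1-b}$. Since $P_0\{F(y)\le s\}\le Cs^{1+b}$, it follows that $P_0(v_\infty>t)\le C/t$.

Finally, $v_\infty(x)=\pi(x)^{-2}\int_{\{y\ni x\}}\nu(dy)/F(y)\le C\pi(x)^{-2}d(x)^{b-1}$. So $v_\infty(x)>t$ implies both $\pi(x)\le Ct^{-1/2}d(x)^{(b-1)/2}$ and $d(x)\le Cs_0$. Thus $P_1(v_\infty>t)\le Ct^{-1/2}s_0^{(1+b)/2}=C/t$. $\square$

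**Example 5.1 Censoring by half-lines.** Let $F$ be continuous on $\mathbb R$, and let all regions be half-lines. This covers right censoring, double censoring, and the mixture of right-censored and current status data considered in [12]. Take $d(x)=\min\{F(-\infty,x],F(x,\infty)\}$. The first and last conditions of lemma 5.1(4) then hold automatically. The other two are

$$\pi\ge d^b/C,\qquad\nu\{y:F(y)\le s\}\le Cs^b.\tag{22}$$

For independent right censoring, $\nu$ is the law of the censoring time, restricted to $\{c:F(c,\infty)>0\}$. So (22) holds if $\pi(x)\asymp F(x,\infty)^b$.

**Example 5.2 A singular point in several dimensions.** Let $X$ be uniform on $[0,1]^m$, and let $S$ be an independent random set. We observe $Y=S$ if $X\in S$, and otherwise we observe $X$. Assume that $[0,R/2]^m\subset S\subset[0,R]^m$ for a random $R\in(0,1]$ with $P(R\le r)\asymp r^{mb}$, where $0<b<1$. Between the two cubes the shape of $S$ is unrestricted.

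Here $\nu$ is the law of $S$, and lemma 5.1(4) applies with $d(x)=\max_ix_i^m$. Neither $\pi$ nor $F(Y)$ is bounded away from zero, and $EK\ge cE(R^{-mb})=\infty$.

**Example 5.3 Observation through a window.** Let $X$ be observed when it falls in an independent random window $O$, and let $Y=O^c$ otherwise. Rectangle censoring in [12] is of this form. Here $\pi(x)=P(x\in O)$, and lemma 5.1(3) applies if

$$E\{1/F(O^c)\}<\infty,\qquad F(\pi\le s)=O(s).\tag{23}$$

For instance, let $X$ be uniform on $(0,1)$, and let $O$ be the interval between two independent uniform points. Then $\pi(x)=2x(1-x)$ and $E\{1/F(O^c)\}=2$. So (23) holds, although $\int dF/\pi=\infty$.

### 5.2 Results for the examples.

**Result 5.1 Singular censoring.** *In example 5.1 under (22) with $0<b<1$, and in example 5.2, $F_n$ is supremum norm efficient for the distribution function on the whole space, without reduction of the data. It is also efficient for every pathwise differentiable linear parameter.*

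**Result 5.2 Windows.** *Under (23), the sieved NPMLE of [12] is efficient for every pathwise differentiable linear parameter. In particular it is efficient for $F(E)$ whenever $\int_EdF/\pi<\infty$.*

**Result 5.3 Uniform positivity.** *Let $\pi$ and the probabilities of the regions be bounded away from zero, or more generally let $EK<\infty$. If $\mathcal X=\mathbb R^m$, the sieved NPMLE is supremum norm efficient for the distribution function. On any space, it is supremum norm efficient over each countable class of sets whose efficient influence functions form a Donsker class.*

For the last statement, (21) supplies the square integrable envelope required in theorem 3.2. Thus assumptions 2 and 3\* can be deleted from theorem 3.1 of [12]. Apart from measurability, assumptions 2–4 of its theorem 3.2 can be replaced by the Donsker property which is already part of the conclusion.

When the regions are not too small, we can say exactly how far $\pi\ge\delta$ may be relaxed if all probabilities are to be estimated.

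**Result 5.4 A necessary and sufficient condition.** *Let $F$ be nonatomic and $\int\nu(dy)/F(y)<\infty$. Then the following are equivalent.*

1. *$\int dF/\pi<\infty$.*
2. *$F(E)$ is pathwise differentiable for every measurable $E$.*
3. *The sieved NPMLE is efficient for $F(E)$, for every measurable $E$.*

Statement 1 implies statement 3 by lemma 5.1(3) and theorem 3.2, and statement 3 includes statement 2. The remaining implication is proved in Appendix B.

## Appendix A: Proof of theorem 3.3.

*The model.* We use example 5.3 with the disjoint windows $O_r=[r-1,r)$, $r\ge1$. The window $O_r$ is chosen with probability $p_r$, and $F$ spreads mass $f_r$ uniformly over it. Thus $\pi=p_r$ on $O_r$.

For $r=3,4,\dots$ in turn, put

$$s_r=8+\sum_{3\le b<r}1/p_b,\qquad m_r=(rs_r)^2,\qquad f_r=m_rp_r.$$

Here $p_r>0$ is chosen so small that $f_r\le1/8$, $\chi(1/f_r)\ge m_r$, and $f_r\le r^{-3}p_b^2$ for $3\le b<r$. From $r=3$ onwards, both $f_r$ and $p_r$ are at least halved at each step. Divide the remaining masses equally between the first two windows. Then $f_1=f_2$ and $p_1=p_2$ lie in $[1/4,1/2]$. All regions have probability at least $1/2$, and $\sum_{b<r}1/p_b\le s_r$.

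Take $E=O_1$. A bounded gradient of $F(E)$ is

$$f_1+\big\{(1-f_1)I(\Delta=1,X\in O_1)-f_1I(Y=O_1^c)\big\}/p_1 .$$

*The tails.* Let $t>32$. We have $K\le2/\pi(X)$. If $r$ is the first index with $p_r<2/t$, then $tP(K>t)\le2tf_r$. This is at most $2$ when $t\le1/f_r$. Otherwise it is at most $4m_r\le4\chi(t)$.

Similarly, $v_t(x)\le2/\pi(x)^2$. If $r$ is the first index with $p_r^2<2/t$, then $tP_1(v_t>t)\le2tf_rp_r$. The same two cases bound this by $\max\{2,4\chi(t)\}$.

*The estimator.* Take $n=\lceil1/(f_rp_r)\rceil$ and let $r\to\infty$. Then $\sqrt n\ge rs_r/f_r$, and $nf_bp_b\ge r^3$ for all $b<r$. Let $N_b$ be the number of times window $b$ is used, and let $\hat\theta_b$ be the fraction of these trials which give an exact observation.

With probability tending to one, $N_b\ge np_b/2$ and $\hat\theta_b>0$ for all $b<r$. Given such values of the $N_b$, the expectation of $\sum_{b<r}|\hat\theta_b-f_b|$ is at most $\sqrt2\,s_r/\sqrt n\le\sqrt2f_r/r$. So this sum is at most $f_r/2$ with probability tending to one. With probability at least $(1-2f_rp_r)^n\to e^{-2}$, no exact observation lies in $\bigcup_{b\ge r}O_b$.

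Work on the intersection of these events. No region is empty there, so $F_n$ is the sieved NPMLE. The masses $\theta_b=F_n(O_b)$, $b<r$, maximize

$$\sum_{b<r}N_b\{\hat\theta_b\log\theta_b+(1-\hat\theta_b)\log(1-\theta_b)\}$$

subject to $\sum_{b<r}\theta_b=1$. Hence, for some multiplier $\lambda$,

$$\theta_b-\hat\theta_b=\lambda\,\theta_b(1-\theta_b)/N_b,\qquad b<r.$$

The sum of the left sides is $1-\sum_{b<r}\hat\theta_b$, which lies in $[f_r/2,3f_r]$. Therefore $\lambda>0$ and $f_r/2\le2\lambda s_r/n$. Also $0<\theta_1-\hat\theta_1\le3f_r$, so $\theta_1(1-\theta_1)\ge1/8$ for large $r$. It follows that

$$\sqrt n(\theta_1-\hat\theta_1)\ge\frac{\sqrt n\,\lambda}{8n}\ge\frac{\sqrt n\,f_r}{32s_r}\ge\frac r{32}.$$

This holds with probability at least $e^{-2}-o(1)$, whereas $\sqrt n(\hat\theta_1-f_1)=O_P(1)$. $\square$

## Appendix B: Necessity of the integrability condition.

Let $F$ be nonatomic and $\int dF/\pi=\infty$. Choose disjoint sets $B_r$, on each of which $\pi$ is bounded away from zero, such that $\gamma_r=\int_{B_r}dF/\pi\ge r$.

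Since $F$ is nonatomic, there are functions $\sigma_m$ with values $\pm1$ which tend weakly to zero in $L^2(F)$. Fix $r$ and put $g=\sigma_mI_{B_r}/\pi$. As $m\to\infty$, we have $Fg\to0$, and $Ag(y)\to0$ boundedly on $\mathcal Y$. So we can choose a function $g_r$ of this form with $|Fg_r|\le1$ and $P_0(Ag_r)^2\le1$.

Put $E=\bigcup_r\{g_r>0\}$. Then $F(I_Eg_r)\ge(\gamma_r-1)/2$ and $\|Ag_r\|^2\le\gamma_r+1$. If $I_E=A^\top\varphi$ with $\varphi\in L^2(P)$, we would have

$$(\gamma_r-1)/2\le P(\varphi\,Ag_r)\le\|\varphi\|\sqrt{\gamma_r+1}$$

for every $r$, which is impossible. So $F(E)$ is not pathwise differentiable. $\square$

This is the analogue for coarsened data of the divergence of the information bound under weak overlap, for which see [9] and the bound of Hahn [10].
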